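\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[english]{babel}

\newcommand{\RG}{\overset{\rightarrow}{R}F2||C_{\max}}
\newcommand{\ADP}{{\cal A}_{DP}}
\newcommand{\ASP}{{\cal A}_{SP}}
\newcommand{\const}{\mathrm{const}}

\begin{document}
\title{The two-machine routing flow shop with a fixed number of nodes: a faster exact algorithm and conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A faster algorithm and lower bounds for the routing flow shop}
\institute{}
\maketitle

\begin{abstract}
We study the two-machine routing flow shop with $n$ jobs located at $g$ nodes of an asymmetric network. For fixed $g$, Chernykh, Kononov and Sevastyanov solved it by a dynamic program in time $O(n^{g^2+1})$, and later sharpened the analysis. For every fixed $g\ge2$ we give an exact algorithm with running time $O(n^{2g-1}\log n)$, and show that in the worst case it is faster than that dynamic program, however the latter is analysed. If the travel times are integers bounded by a constant, the running time is $O(n^g\log^2n)$.

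Conversely, there is an absolute constant $c$ such that, for large fixed $g$, the exponent $g-c$ for unit travel times would refute the Strong Exponential Time Hypothesis, and the exponent $2g-c$ for arbitrary travel times would give a polynomial improvement over exhaustive search for minimum-weight clique. We also prove that the problem is W[$t$]-hard for all $t$ with respect to $g$ and strongly NP-hard, even on a star with unit edges.
\end{abstract}

\section{Introduction}\label{int}
In the two-machine flow shop problem $F2||C_{\max}$, every job is processed first by machine $A$ and then by machine $B$, and the last completion time is to be minimized. Johnson \cite{J54} solved it by sorting the jobs. This paper deals with a version in which the jobs cannot be moved.

\medskip\noindent\textbf{Routing flow shop problem.}\
The jobs lie at nodes of a transportation network. Both machines leave a common depot, travel to the jobs, process them in the flow shop order, and come back. The time at which both are back is to be minimized. When travel times may depend on the direction, the problem is denoted by $\RG$. We write $n$ for the number of jobs and $g$ for the number of nodes that contain jobs.

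\medskip
The model is due to Averbakh and Berman \cite{AB96}, who solved it on trees and cactuses under the restriction that the machines follow shortest routes. They later gave an approximation algorithm for any number of machines \cite{AB99}. Yu {\em et al.} \cite{YLWF11} proved that without this restriction the two-machine problem is NP-hard in the ordinary sense on trees, and gave a $\frac{10}7$-approximation for that case.

The closest work is that of Chernykh, Kononov and Sevastyanov \cite{CKS20}. They proved that in some optimal schedule both machines use one job order, which obeys Johnson's rule within each node. From this they derived a dynamic program $\ADP$ with running time $O(n^{g^2+1})$ for fixed $g$. They also asked for the parameterized complexity with respect to $g$, for the complexity on simple networks (among them trees of diameter 3 and trees of bounded degree), and whether the problem can be strongly NP-hard on networks where the TSP is easy.

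The journal version \cite{CKS24} improves the analysis of the dynamic program. Only its abstract, which does not state the new bound, was available to us. We therefore compare our algorithm with the true worst-case running time of $\ADP$ as described in \cite{CKS20}, and thereby with every possible analysis of it.

We obtain the following results. In items 1--3 the number $g$ is fixed, and $c$ is an absolute constant.
\begin{enumerate}
\item For $g\ge2$, problem $\RG$ is solvable in time $O(n^{2g-1}\log n)$. If the travel times or the processing times are integers bounded by a constant, the time is $O(n^g\log^2n)$ (Theorem \ref{th:alg}). Any valid bound $O(n^\mu)$ for $\ADP$ implies the bound $O(n^{\mu-1}\log^2n)$ for the new algorithm (Corollary \ref{co:dp}).
\item Under the Strong Exponential Time Hypothesis (SETH), there is no $O(n^{g-c})$ algorithm for any $g>c$, even with unit travel times (Theorem \ref{th:seth}). So, under SETH, the best exponent for bounded travel times is $g-O(1)$.
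\item For large $g$, an $O(n^{2g-c})$ algorithm would beat exhaustive search for minimum-weight clique by a polynomial factor. An $O(n^{3g/2-c})$ algorithm would do the same for cliques in 3-uniform hypergraphs (Theorem \ref{th:clique}, Corollary \ref{co:clique}).
\item The problem is strongly NP-hard, and W[$t$]-hard for every $t$ with respect to $g$, on stars with unit edges and on trees of maximum degree 3 (Theorem~\ref{th:w}). This answers the first and the third question of \cite{CKS20}, and the second one for the two classes of trees named above.
\end{enumerate}

The algorithm uses the structural theorem of \cite{CKS20} and the same grid of partial schedules; such grids also appear in scheduling with family setups \cite{MP89}. We fix the delay of machine $B$ and show that then only two points on each grid line are needed. All hardness results come from one construction, in which the jobs left unprocessed at a node serve as a memory cell. In applying it we borrow the splitting of variables into groups from \cite{PW10} and the covering of a clique by arcs of a circle from \cite{LVW18}. Our way of closing this circle, by trading a threshold against a path length, is related to the reduction of Saha {\em et al.} \cite{SVXY24} for partially dynamic shortest paths.

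Section \ref{se:def} fixes the notation. Section \ref{se:alg} establishes the properties of optimal schedules and describes the algorithm, which is analysed in Section \ref{se:an}. Section \ref{se:low} derives the lower bounds from a simulation theorem, whose proof is given in the Appendix. Open questions are listed in Section \ref{concl}.

\section{Problem setting and notation}\label{se:def}

Intervals $[x,y]$ consist of integers, and $[y]\doteq[1,y]$.

\medskip\textbf{Problem $\RG$.}\
There are a depot $0$ and \emph{job nodes} $1,\dots,g$. Node $i$ contains $n_i\ge1$ jobs, $\mathbf N\doteq(n_1,\dots,n_g)$, and $n=\sum n_i$. Job $J_j$ needs $a_j$ time units on machine $A$ and afterwards $b_j$ units on machine $B$. A machine handles one job at a time, without preemption, while staying at the node of that job. The shortest travel time from node $i$ to node $j$ is $\rho_{ij}$. Thus $\rho_{ii}=0$ and the triangle inequality holds. The depot may coincide with a job node, in which case the distances between them are zero. Both machines start at the depot at time 0, and the \emph{makespan} is the time by which both have finished all jobs and returned.

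\medskip
All data are non-negative integers. We write $\rho_{\max}$ and $p_{\max}$ for the largest travel time and the largest processing time. Running times count arithmetic operations and comparisons. When $g$ is fixed, the constants in $O(\cdot)$ may depend on~$g$.

The \emph{gain} of job $J_j$ is $\delta_j\doteq b_j-a_j$. The job is \emph{gaining} if $\delta_j\ge0$ and \emph{losing} otherwise. \emph{Johnson's order} lists the gaining jobs by non-decreasing $a_j$ and then the losing jobs by non-increasing $b_j$, with ties broken by index. A permutation of all jobs is \emph{proper} if the jobs of each node appear in it in Johnson's order.

\begin{theorem}[\cite{CKS20}, Corollary 1]\label{th:cks}
Every instance of $\RG$ has an optimal schedule in which both machines follow the same proper permutation.
\end{theorem}

For a permutation $\pi$, let $R(\pi)$ be the length of the closed route from the depot through the jobs in the order $\pi$, and put
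$$h(\pi)\doteq\max_{s\in[n]}\Bigl(a_{\pi_s}-\sum_{t<s}\delta_{\pi_t}\Bigr)\ge0 .$$
If both machines follow $\pi$ and work as early as possible, the makespan is
\begin{equation}\label{eq:C}
C(\pi)=R(\pi)+h(\pi)+\sum\nolimits_j b_j .
\end{equation}
This is the usual critical path formula. The makespan is the maximum, over $s$, of the time at which $A$ completes $\pi_s$ plus the work and travel of $B$ from $\pi_s$ onwards, and for each $s$ the two travel terms add up to $R(\pi)$.

\begin{definition}\rm
A permutation $\pi$ is \emph{$r$-admissible} if $h(\pi)\le r$. We denote by $R^*(r)$ the minimum of $R(\pi)$ over proper $r$-admissible permutations ($\infty$ if there is none), and by $Z$ the number of distinct finite values of the function $R^*$.
\end{definition}

The function $R^*$ is non-increasing. By Theorem \ref{th:cks} and (\ref{eq:C}), solving the problem amounts to minimizing $r+R^*(r)$.

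\section{Properties of optimal schedules and an exact algorithm}\label{se:alg}

Let $J_{i1},\dots,J_{in_i}$ be the jobs of node $i$ in Johnson's order, and let the first $m_i$ of them be the gaining ones. Put
$$\Delta_i(k)\doteq\sum_{j\le k}\delta_{ij},\qquad u_i(k)\doteq a_{ik}-\Delta_i(k-1).$$
A proper permutation is a monotone path from $\mathbf 0$ to $\mathbf N$ in the grid $[0,n_1]\times\dots\times[0,n_g]$, where coordinate $k_i$ counts the processed jobs of node $i$.

Fix $r$. An \emph{$i$-line} is obtained by fixing all coordinates except the $i$th. Its \emph{level} is $y\doteq r+\sum_{j\ne i}\Delta_j(k_j)$. \emph{Step $k$} of the line leads from $k_i=k-1$ to $k_i=k$, and it is \emph{open} if $u_i(k)\le y$. A path is $r$-admissible exactly when all its steps are open. Moreover, for every proper $\pi$ the value $h(\pi)$ belongs to the set
$${\cal U}\doteq\Bigl\{u_i(k)-\sum\nolimits_{j\ne i}\Delta_j(k_j)\ \Big|\ i\in[g],\ k\in[n_i],\ k_j\in[0,n_j]\Bigr\},$$
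which has $O(n^g)$ elements. For an $i$-line $\lambda$ we define
\begin{align*}
\alpha(\lambda)&\doteq\max\{k\in[0,m_i]\mid\text{steps }1,\dots,k\text{ are open on }\lambda\},\\
\beta(\lambda)&\doteq\min\{k\in[m_i,n_i]\mid\text{steps }k+1,\dots,n_i\text{ are open on }\lambda\}.
\end{align*}
A \emph{visit} is a maximal block of consecutive jobs from one node, that is, a maximal straight segment of the path.

\begin{lemma}\label{le:canon}
If $R^*(r)$ is finite, it is attained by a path with the following property. For every visit, going from $k_i=s$ to $k_i=e$ along an $i$-line $\lambda$,
\begin{itemize}
\item[\rm(i)] if $s<m_i$, then $\alpha(\lambda)=\min\{e,m_i\}$;
\item[\rm(ii)] if $e>m_i$, then $\beta(\lambda)=\max\{s,m_i\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Give each job the serial number of its visit. Let $\Phi$ be the sum of these numbers over the gaining jobs minus their sum over the losing jobs. Among the paths attaining $R^*(r)$, take one with the fewest visits and, subject to that, with the least $\Phi$. Consider a visit as in the statement, on a line of level $y$.

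Suppose that $e<m_i$ and step $e+1$ is open on $\lambda$. Move the gaining job $J_{i,e+1}$ from the next visit to node $i$ to the end of the present visit. The permutation remains proper. It also remains $r$-admissible: the moved job uses an open step, and for no other job does the total gain of its predecessors decrease. If the later visit disappears, there are fewer visits and the route is not longer. Otherwise the route is unchanged and $\Phi$ decreases. Both outcomes contradict our choice.

If $s>m_i$ and step $s$ is open on $\lambda$, we get the same contradiction by moving the losing job $J_{is}$ from the previous visit to node $i$ to the start of the present visit. Hence
\begin{equation}\label{eq:block}
e<m_i\ \Rightarrow\ u_i(e+1)>y,\qquad\quad s>m_i\ \Rightarrow\ u_i(s)>y.
\end{equation}

We show by induction over the visits to node $i$ that $s<m_i$ implies that steps $1,\dots,e$ are open on $\lambda$. This is clear for $s=0$. Otherwise, let $y'$ be the level of the previous visit to node $i$. By the induction hypothesis and (\ref{eq:block}), for all $k\le s$ we have $u_i(k)\le y'<u_i(s+1)\le y$. Together with (\ref{eq:block}), this gives~(i).

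Similarly, $e>m_i$ implies that steps $s+1,\dots,n_i$ are open, by backward induction. This is clear for $e=n_i$. Otherwise, if $y'$ is the level of the next visit to node $i$, then $u_i(k)\le y'<u_i(e)\le y$ for all $k>e$. This gives (ii).\qed
\end{proof}

We now define a digraph ${\cal G}_r$. Its vertices are a source, a sink, and two \emph{anchors} for every line. Each anchor of an $i$-line $\lambda$ has \emph{entry points} and \emph{exit points} on $\lambda$:
\begin{itemize}
\item the $\alpha$-anchor has the entry points $k_i\in[0,\alpha(\lambda)]$ and the exit point $k_i=\alpha(\lambda)$;
\item the $\beta$-anchor has the entry point $k_i=\beta(\lambda)$ and the exit points $k_i\in[\beta(\lambda),n_i]$.
\end{itemize}
An arc of length $\rho_{ij}$ leads from an anchor of an $i$-line to another anchor of a $j$-line (possibly $j=i$) if some exit point of the first is an entry point of the second. An anchor of an $i$-line receives an arc of length $\rho_{0i}$ from the source if $\mathbf 0$ is among its entry points. It sends an arc of length $\rho_{i0}$ to the sink if $\mathbf N$ is among its exit points.

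\begin{lemma}\label{le:graph}
The distance from the source to the sink in ${\cal G}_r$ equals $R^*(r)$.
\end{lemma}
\begin{proof}
Every exit point of an anchor can be reached from each of its entry points by open steps. So a source--sink path yields a proper $r$-admissible permutation. Its route is obtained by omitting the nodes at which no step is made, and by the triangle inequality it is not longer than the path.

Conversely, take the grid path of Lemma \ref{le:canon}. Replace a visit with $e\le m_i$ by the $\alpha$-anchor of its line, and a visit with $s\ge m_i$ by the $\beta$-anchor. If $s<m_i<e$, then $\alpha(\lambda)=m_i=\beta(\lambda)$, and we use both anchors, which are joined by an arc of length zero. The result is a source--sink path of length $R^*(r)$.\qed
\end{proof}

\medskip\noindent\textbf{Algorithm $\ASP$.}
\begin{enumerate}
\item Sort ${\cal U}$ as $r_1<\dots<r_M$. Evaluate $R^*(r_1)$ and $R^*(r_M)$ by Lemma \ref{le:graph}.
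\item Process the interval $[1,M]$ recursively. An interval $[s,t]$ is dropped if $t\le s+1$ or $R^*(r_s)=R^*(r_t)$. Otherwise, evaluate $R^*(r_q)$ for $q=\lfloor(s+t)/2\rfloor$ and process $[s,q]$ and $[q,t]$.
\item Among the evaluated values $r$, choose one minimizing $r+R^*(r)$. Output the permutation given by a shortest path in ${\cal G}_r$.
\end{enumerate}

\section{The analysis of algorithm $\ASP$}\label{se:an}

\begin{theorem}\label{th:alg}
For every fixed $g\ge2$, algorithm $\ASP$ solves $\RG$ in time
\begin{equation}\label{eq:time}
O\bigl((n+\min\{n^g,\,Z\log n\})\,n^{g-1}\log n\bigr).
\end{equation}
In particular, its running time is $O(n^{2g-1}\log n)$, and also $O(\xi n^g\log^2n)$, where $\xi=1+\min\{\rho_{\max},p_{\max}\}$.
\end{theorem}
\begin{proof}
Call $r$ a \emph{breakpoint} if it is the least argument at which $R^*$ takes a given finite value. There are $Z$ breakpoints. Each of them equals $h(\pi)$ for some proper $\pi$, and so lies in ${\cal U}$. The minimum of $r+R^*(r)$ is attained at a breakpoint. No dropped interval has a breakpoint in its interior, so all breakpoints are evaluated and the output is optimal.

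At each depth of the recursion at most $Z$ intervals are split. Hence there are $O(\min\{n^g,Z\log n\})$ evaluations. Sorting takes $O(n^g\log n)$ time. To get (\ref{eq:time}), it remains to perform one evaluation in time $O(n^{g-1}\log n)$.

There are $O(n^{g-1})$ lines. For each of them, $\alpha$ and $\beta$ are found by binary search in the prefix and suffix maxima of $u_i$. A grid point lies on $g$ lines, so $O(1)$ arcs leave an $\alpha$-anchor and $O(1)$ arcs enter a $\beta$-anchor. We list these arcs explicitly, together with the arcs within one line and those at the source and the sink.

Each remaining arc leads from the $\beta$-anchor of an $i$-line to the $\alpha$-anchor of a $j$-line, $j\ne i$, and the two lines agree in the other $g-2$ coordinates. Fix $i$, $j$ and these coordinates. Let $\lambda_x$ be the $i$-line with $k_j=x$, and let $\lambda'$ be the $j$-line with $k_i=z$. The arc from $\lambda_x$ to $\lambda'$ exists exactly when
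$$x\le\alpha(\lambda')\quad\text{and}\quad\beta(\lambda_x)\le z .$$
For $x\in[0,m_j]$ the level of $\lambda_x$ is non-decreasing in $x$, so $\beta(\lambda_x)$ is non-increasing. Since $\alpha(\lambda')\le m_j$, the suitable values $x$ form an interval, which is found by binary search.

We now use a segment tree. Build a balanced binary tree whose leaves are the $\beta$-anchors of $\lambda_0,\dots,\lambda_{m_j}$, with arcs of length zero directed towards the root. The interval is the union of the leaf sets of $O(\log n)$ subtrees. Join the roots of these subtrees to the $\alpha$-anchor of $\lambda'$ by arcs of length $\rho_{ij}$. This preserves the distances between the vertices of ${\cal G}_r$. The new digraph has $O(n^{g-1})$ vertices and $O(n^{g-1}\log n)$ arcs, and Dijkstra's algorithm with Fibonacci heaps \cite{FT87} handles it in time $O(n^{g-1}\log n)$.

Finally, $R(\pi)\in[0,(n+1)\rho_{\max}]$ and $h(\pi)\in[0,np_{\max}]$, whence $Z=O(\xi n)$.\qed
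\end{proof}

For $g=2$ there are only $O(n)$ different routes, so (\ref{eq:time}) gives $O(n^2\log^2n)$ for arbitrary data.

We next compare $\ASP$ with $\ADP$. A \emph{configuration} of $\ADP$ is a grid point $K$ together with the node $i$ of the last job. For each configuration, $\ADP$ tries all $k_i$ sizes of the last visit. It stores the list of all Pareto-optimal pairs of completion times of the two machines over proper orders.

\begin{corollary}\label{co:dp}
Let $g\ge2$ be fixed. If $\ADP$ runs in time $O(n^\mu)$ on all instances, then $\ASP$ runs in time $O(n^{\mu-1}\log^2n)$ on all instances.
\end{corollary}
\begin{proof}
When all $n_i$ are equal, $\ADP$ makes $\Omega(n^{g+1})$ trials, so $\mu\ge g+1$. By (\ref{eq:time}), it suffices to show that $Z=O(n^{\mu-g})$ for every instance.

Multiply all processing times by an integer $F>n(\rho_{\max}+1)$, which does not change $Z$. For each breakpoint $r$, take a proper permutation $\pi$ with $h(\pi)=r$ and $R(\pi)=R^*(r)$. At least $Z/g$ of these permutations end at the same node $i$. Add $\lfloor n/g\rfloor$ dummy jobs with $(a,b)=(1,0)$ to each node; they come last in Johnson's order. Consider any of the $\Omega(n^g)$ configurations $(K,i)$ that contain all original jobs.

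Let $\pi$ be a chosen permutation ending at $i$. Insert the dummy jobs of $K$ right after the last original job of their node. This keeps the route and increases $h$ by at most $n$. The list of $(K,i)$ contains a solution $\pi'$ that is no worse on either machine. Up to terms depending only on $(K,i)$, the two completion times are $R$ and $R+h$. Hence $R(\pi')\le R(\pi)$ and $h(\pi')\le r+n+n\rho_{\max}<r+F$.

Deleting the dummy jobs from $\pi'$ increases neither $R$ nor $h$, and makes $h$ a multiple of $F$. The result is therefore $r$-admissible, which implies $R(\pi')=R^*(r)$. So different breakpoints give different entries of the list. Thus $\ADP$ creates $\Omega(n^gZ)$ entries on an instance with at most $2n$ jobs.\qed
\end{proof}

\section{Lower bounds for problem $\RG$}\label{se:low}

Our reductions are written in a small programming language.

\begin{definition}\rm
A \emph{table program} with parameters $k$, $T$ and $H\ge2$ is a sequence of $T$ instructions, executed in order. It has $k$ \emph{cells}, which are initially empty, and it creates and destroys \emph{variables}, of which at most eight exist at a time. Non-negative integers $\ell_{ij}=\ell_{ji}$ and $\varepsilon_i$ are given for $i,j\in[k]$. There are five kinds of instructions.
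\begin{itemize}
\item \textsc{Table} specifies input variables, output variables, and between 1 and $H$ rows. Each row assigns values from $[-H,H]$ to the inputs and the outputs. The run chooses a row that agrees with the current inputs, destroys the inputs and creates the outputs. It \emph{fails} if there is no such row.
\item \textsc{Store}$(i,x)$ moves the value of $x$ into the empty cell $i$ and destroys $x$.
\item \textsc{Load}$(i,x)$ moves the content of cell $i$ into a new variable $x$ and empties the cell.
\item \textsc{Pay}$(i,j,x)$, for two different empty cells $i,j$, pays $\ell_{ij}x$ and destroys $x$.
\item \textsc{Mark} records $\sum_i\varepsilon_ix_i$, where $x_i$ is the content of cell $i$ (zero if it is empty).
\end{itemize}
\textsc{Store} and \textsc{Pay} fail if $x<0$. A run is \emph{successful} if it does not fail. Its \emph{cost} is the sum of its payments plus its largest record (zero if there is none).
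\end{definition}

A table can keep or copy an input by repeating it among the outputs. A table without inputs guesses a value.

\begin{theorem}\label{th:sim}
There is an absolute constant $c_0$ with the following property. From a table program and an integer $D\ge0$ one can construct a symmetric instance of $\RG$ with $g=k+c_0$ job nodes, and a number $C$, such that the optimal makespan is at most $C$ if and only if the program has a successful run of cost at most $D$.

The number of jobs and the construction time are at most $H\cdot(Tk\log (2H))^{O(1)}$, up to a constant factor. All numbers are bounded by a fixed polynomial in $H,T,k,D,\max\ell_{ij},\max\varepsilon_i$.

If $D$ and all $\ell_{ij},\varepsilon_i$ are zero, the network can be chosen to be a complete graph with unit edges, a star with unit edges, or a tree of maximum degree 3 with $2g$ nodes.
\end{theorem}

The proof is in the Appendix. We put $c\doteq2c_0+5$; no attempt is made to keep these constants small.

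\begin{theorem}\label{th:w}
On stars with unit edges, and also on trees of maximum degree 3, problem $\RG$ is strongly NP-hard. On the same networks it is W[$t$]-hard for every $t$ with respect to $g$, even if all numbers are written in unary.
\end{theorem}
\begin{proof}
Deciding whether $k$ non-empty strings have a common subsequence of length $m$ is NP-hard \cite{M78}, and W[$t$]-hard for every $t$ with respect to $k$ \cite{BDFW95}. We may assume that $m$ does not exceed the length of any string.

Let cell $i$ hold a position in string $i$, initially 0. The program has $m$ rounds. In each round it guesses a letter. Then, for each $i$, it loads cell $i$, replaces the position by the next occurrence of the letter (failing if there is none), and stores the result. A successful run exists exactly when the required subsequence does. Both $H$ and $T$ are polynomial in the input length. Apply Theorem \ref{th:sim} with $D$ and all coefficients equal to zero.\qed
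\end{proof}

SETH \cite{IP01} states that for every $\epsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$.

\begin{theorem}\label{th:seth}
Under SETH, for no fixed $g>c$ can $\RG$ be solved in time $O(n^{g-c})$, even on the complete graph with unit edges.
\end{theorem}
\begin{proof}
Let $k=g-c_0$. Split the $\nu$ variables of a formula into $k$ groups of size at most $\lceil\nu/k\rceil$, and put $N=2^{\lceil\nu/k\rceil}$. The program guesses an assignment of each group, coded by a number below $N$, and stores it in a cell.

For each clause the program creates a flag equal to 0 and goes through the cells. It loads a cell, sets the flag to 1 if this partial assignment satisfies the clause, and stores the assignment back. After the last cell it fails unless the flag equals 1.

Here $H=2N$, and $T$ is polynomial in the size of the formula. Theorem \ref{th:sim} gives an instance with $n\le N\cdot\mathrm{poly}(\nu)$. As $g-c\le k-1$, the supposed algorithm would decide satisfiability in time $2^{(1-1/k)\nu}\mathrm{poly}(\nu)$ for every $q$.\qed
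\end{proof}

For arbitrary travel times we use both terms $R$ and $h$ of (\ref{eq:C}). Fix an integer $\gamma\ge1$. In problem $\textsc{Clique}_d(\kappa)$ we are given a $d$-uniform hypergraph on $\nu$ vertices with edge weights in $[1,\nu^{\gamma\kappa}]$. A \emph{clique} is a set of $\kappa$ vertices all of whose $d$-subsets are edges. The task is to find the minimum total edge weight of a clique, or to report that there is none. Exhaustive search takes time $O(\nu^\kappa)$.

\begin{theorem}\label{th:clique}
Let $d\in\{2,3\}$, let $g$ be fixed, and let $k$ be the largest even number not exceeding $g-c_0-1$. Assume that $k\ge4\gamma+2$, and put $m=dk/(d-1)$ and $\kappa=dm$. If symmetric instances of $\RG$ with $g$ job nodes can be solved in time $O(n^\mu)$, $\mu\ge1$, then $\textsc{Clique}_d(\kappa)$ can be solved in time $\nu^{\kappa\mu/m}(\log\nu)^{O(1)}$.
\end{theorem}
\begin{proof}
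Put $N=\nu^d$. A \emph{block} is a $d$-tuple of vertices, coded by a number in $[0,N-1]$. A candidate clique consists of $m$ blocks, which we place on a circle. It has $\kappa$ \emph{places} for vertices. Any $d$ places belong to at most $d$ blocks, and two cyclically consecutive ones of these blocks are at least $m/d$ positions apart. So, as in \cite{LVW18}, the $d$ places lie within $m-m/d+1=k+1$ consecutive blocks $s,\dots,s+k$ (modulo $m$). Assign every $d$-set of places to one such $s\in[m]$.

No clique weighs more than $W_0\doteq\binom\kappa dN^{\gamma m}$. Give the weight $W_0+1$ to every $d$-tuple that is not an edge, including the tuples with repetitions. For large $\nu$ we have $W\doteq N^{\gamma m+1}>W_0+1$.

The program has $g-c_0$ cells, of which it uses $k+1$. Let $\varepsilon_i=2WN^{i-1}$ for $i\in[k]$. For each $e\in[0,\gamma m+k]$, reserve a separate pair $\{i,j\}\subset[k+1]$ and put $\ell_{ij}=N^e$. There are enough pairs, because $m\le2k$ and $k\ge4\gamma+2$. All other coefficients are zero. To pay $N^ex$, the program loads the occupied cells of the reserved pair into variables, executes \textsc{Pay}, and restores the cells.

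We need two routines. The first one pays the weight of $d$ vertices held in the cells. It extracts these vertices from their blocks, looks up the base-$N$ digits of the weight one at a time in tables with $N$ rows, and pays each digit at its rate. The second routine, \emph{sealing}, executes \textsc{Mark} and pays $WN^{i-1}(N-1-z_i)$ for each $i\in[k]$, where $z_i$ is the content of cell $i$. The program is as follows.
\begin{enumerate}
\item Guess blocks $x_1,\dots,x_k$, store them in cells $1,\dots,k$, and seal.
\item For $s=1,\dots,m$: guess a block $x_{s+k}$ and store it in cell $k+1$; pay the weights of all $d$-sets of places assigned to $s$, reading the vertices from $x_s,\dots,x_{s+k}$; discard $x_s$ and shift the other blocks down by one cell.
\item Seal.
\end{enumerate}
Here $H=N$, $T=O(1)$, and at most $d+4$ variables exist at a time.

Let $Y=\sum_{i\in[k]}N^{i-1}x_i$ and $Y'=\sum_{i\in[k]}N^{i-1}x_{m+i}$, and let $P\ge0$ be the amount paid in part 2. The cost of the run is
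\begin{multline*}
2W\max\{Y,Y'\}+W(N^k-1-Y)+W(N^k-1-Y')+P\\
=2W(N^k-1)+W|Y-Y'|+P .
\end{multline*}
For $w\in[0,W_0]$, this is at most $D\doteq2W(N^k-1)+w$ exactly when $Y=Y'$ and $P\le w$. The equality $Y=Y'$ means that $x_{m+i}=x_i$ for all $i\in[k]$. In that case $P$ is the total weight of the $\kappa$-tuple $(x_1,\dots,x_m)$. So a run of cost at most $D$ exists exactly when there is a clique of weight at most $w$.

Binary search on $w$ and Theorem \ref{th:sim} give $O(\log\nu)$ instances, each with at most $N(\log\nu)^{O(1)}$ jobs and numbers of $O(\log\nu)$ bits. It remains to note that $N=\nu^{\kappa/m}$.\qed
\end{proof}

Since $g\le k+c_0+2$, we have $dg/(d-1)-c\le m-1$. This yields the following.

\begin{corollary}\label{co:clique}
Let $g$ be fixed and large enough in terms of $\gamma$. An $O(n^{2g-c})$ algorithm for $\RG$ gives an $O(\nu^{\kappa-1})$ algorithm for $\textsc{Clique}_2(\kappa)$, for some $\kappa$. An $O(n^{3g/2-c})$ algorithm gives the same for $\textsc{Clique}_3(\kappa)$.
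\end{corollary}

The first conclusion contradicts the Min Weight Clique hypothesis, and the second one contradicts the Hyperclique hypothesis for unweighted 3-uniform hypergraphs \cite[Hypotheses 1.1 and 1.4]{LVW18}. Each of them asserts that time $\nu^{\kappa-o(1)}$ is necessary, the first for a suitable $\gamma$. Theorem \ref{th:clique} itself assumes neither. For instance, if minimum-weight clique requires time $\nu^{\eta\kappa-o(1)}$ only for some $\eta<1$, it still gives $\mu\ge\eta(2g-c)$.

\section{Conclusion}\label{concl}

For fixed $g\ge2$, problem $\RG$ can be solved, up to logarithmic factors, with the exponent $2g-1$ in general and with the exponent $g$ for bounded travel times. The second exponent is optimal up to an additive constant under SETH. Lowering the first one by more than a constant requires beating exhaustive search for minimum-weight clique. No algorithm with running time $f(g)n^{O(1)}$ exists unless $\mathrm{FPT}=\mathrm{W}[t]$ for all $t$. The following questions remain open.

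\medskip
{\bfseries Question 1.} Our lower bounds say nothing for small $g$. What are the best exponents for $g=2$ and $g=3$?

{\bfseries Question 2.} Does SETH alone imply a lower bound of $2g-O(1)$ on the exponent for arbitrary travel times?

{\bfseries Question 3.} Is the problem fixed-parameter tractable in $g$ on a chain or a cycle? Our construction does not cover these networks, since it needs every additional visit to lengthen the route.

\begin{thebibliography}{99}
\bibitem{AB96} Averbakh, I., Berman, O.: Routing two-machine flowshop problems on networks with special structure. Transp. Sci. \textbf{30}(4), 303--314 (1996)
\bibitem{AB99} Averbakh, I., Berman, O.: A simple heuristic for $m$-machine flow-shop and its applications in routing-scheduling problems. Oper. Res. \textbf{47}(1), 165--170 (1999)
\bibitem{BDFW95} Bodlaender, H.L., Downey, R.G., Fellows, M.R., Wareham, H.T.: The parameterized complexity of sequence alignment and consensus. Theor. Comput. Sci. \textbf{147}, 31--54 (1995)
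\bibitem{CKS20} Chernykh, I., Kononov, A., Sevastyanov, S.: A polynomial-time algorithm for the routing flow shop problem with two machines: an asymmetric network with a fixed number of nodes. In: MOTOR 2020. LNCS, vol. 12095, pp. 301--312. Springer (2020). arXiv:2004.03942
\bibitem{CKS24} Chernykh, I., Kononov, A., Sevastyanov, S.: An exact solution with an improved running time for the routing flow shop problem with two machines. J. Sched. \textbf{27}(4), 329--340 (2024)
\bibitem{FT87} Fredman, M.L., Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms. J. ACM \textbf{34}(3), 596--615 (1987)
\bibitem{IP01} Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. \textbf{62}(2), 367--375 (2001)
\bibitem{J54} Johnson, S.M.: Optimal two- and three-stage production schedules with setup times included. Nav. Res. Logist. Q. \textbf{1}, 61--68 (1954)
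\bibitem{LVW18} Lincoln, A., Vassilevska Williams, V., Williams, R.: Tight hardness for shortest cycles and paths in sparse graphs. In: SODA 2018. arXiv:1712.08147
\bibitem{M78} Maier, D.: The complexity of some problems on subsequences and supersequences. J. ACM \textbf{25}(2), 322--336 (1978)
\bibitem{MP89} Monma, C.L., Potts, C.N.: On the complexity of scheduling with batch setup times. Oper. Res. \textbf{37}(5), 798--804 (1989)
\bibitem{PW10} P\u{a}tra\c{s}cu, M., Williams, R.: On the possibility of faster SAT algorithms. In: SODA 2010, pp. 1065--1075
\bibitem{SVXY24} Saha, B., Vassilevska Williams, V., Xu, Y., Ye, C.: Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651 (2024)
\bibitem{S10} Schnoebelen, Ph.: Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In: MFCS 2010. LNCS, vol. 6281, pp. 616--628. Springer (2010)
\bibitem{YLWF11} Yu, W., Liu, Z., Wang, L., Fan, T.: Routing open shop and flow shop scheduling problems. Eur. J. Oper. Res. \textbf{213}(1), 24--36 (2011)
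\end{thebibliography}

\appendix
\section{The proof of Theorem \ref{th:sim}}

We first show that schedules simulate a weak machine, which sees only the sum of its registers and computes only monotone functions of that sum. We then run table programs on this machine.

\subsection{Register programs and schedules}

\begin{definition}\rm
A \emph{register program} works on registers $v$ with non-negative integer contents $d_v$, initially zero. We write $\sigma\doteq\sum_vd_v$. To \emph{clear} a register is to set it to zero. The program is a sequence of steps. Step $t$ specifies
\begin{itemize}
\item a register $v_t\ne v_{t-1}$;
\item a threshold $\theta_t\in\{0,1,\dots\}\cup\{\infty\}$;
\item a non-decreasing function $f_t$ from the non-negative integers to themselves with finitely many \emph{jumps}, that is, points $s\ge0$ with $f_t(s)>f_t(s-1)$, where $f_t(-1)\doteq0$.
\end{itemize}
A step $t>1$ may have a \emph{fork}, given by two different registers $x,y\notin\{v_{t-1},v_t\}$ and positive integer \emph{amounts} $\varphi_x,\varphi_y$ with $\theta_t<\varphi_x+\varphi_y$. A step with a finite threshold may be declared a \emph{probe}. Step $t$ is executed as follows.
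\begin{enumerate}
\item If there is a fork, add $\varphi_x$ to $d_x$ and $\varphi_y$ to $d_y$. Then choose one of $x,y$ and clear it.
\item Clear $v_t$.
\item Fail if $\sigma>\theta_t$. If the step is a probe and $\sigma=\theta_t$, record $\sum_v\varepsilon_vd_v$.
\item Set $d_{v_t}:=f_t(\sigma)$.
\end{enumerate}
The program ends with steps without forks and with $f_t\equiv0$ that clear every register, the last one being at $v_1$.

The \emph{walk} of a run is the sequence of the registers cleared in items 1 and 2. Its \emph{toll} is the sum of $\ell_{uv}$ over its moves $u\to v$. The \emph{cost} of a successful run is its toll plus its largest record (zero if there is none). Here $\ell_{uv}=\ell_{vu}$ and $\varepsilon_v$ are given non-negative integers.
\end{definition}

All walks have the same number $M$ of moves. Given $D\ge0$, take an integer $L>D$ with $L\ge\max\ell_{uv}$. The job nodes of our instance are the registers, the depot is at $v_1$, and $\rho_{uv}=L+\ell_{uv}$ for $u\ne v$. These distances lie between $L$ and $2L$, so they satisfy the triangle inequality.

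Let $Q$ be one plus the sum of all finite thresholds, fork amounts, jump positions and jump heights in the program. Then $\sigma\le Q$ at all times. Put
$$\Lambda\doteq2(ML+D+Q\max_v\varepsilon_v+1),\qquad\omega_v\doteq\Lambda+\varepsilon_v,\qquad P\doteq2\Lambda Q .$$
We form a \emph{list} of jobs, each with a positive gain $\delta_j$ and a \emph{tolerance} $\tau_j$. For $t=1,2,\dots$, step $t$ appends the following jobs, in this order.
\begin{itemize}
\item If the step has a fork, one \emph{fork job} at each $z\in\{x,y\}$, with gain $\omega_z\varphi_z$ and tolerance $P$.
\item \emph{Gate} $t$, located at $v_t$, with gain $2P$. Its tolerance is $P$ if $\theta_t=\infty$, it is $\theta_t\Lambda$ for a probe, and it is $(\theta_t+\frac12)\Lambda$ otherwise.
\item For each jump $s$ of $f_t$, in decreasing order of $s$, a \emph{jump job} at $v_t$, with gain $\omega_{v_t}(f_t(s)-f_t(s-1))$ and tolerance $(s-\frac12)\Lambda$.
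\end{itemize}
No tolerance exceeds $P$, and the jobs other than gates have total gain at most $P$. Let $E_j$ be the total gain of the jobs listed before $J_j$. We set
$$a_j=\max\{0,E_j-\tau_j\},\qquad b_j=a_j+\delta_j .$$

The \emph{deficit} of $J_j$ in a permutation $\pi$ is $E_j$ minus the total gain of its predecessors in $\pi$. Equivalently, it is the gain of the earlier-listed jobs that are unfinished when $J_j$ is processed, minus the gain of the later-listed jobs that are finished. As all gains are positive, for $r\ge0$ the permutation $\pi$ is $r$-admissible exactly when
\begin{equation}\label{eq:def}
\text{the deficit of every job }J_j\text{ is at most }\tau_j+r .
\end{equation}

\begin{lemma}\label{le:reg}
The optimal makespan of this instance is at most $\sum_jb_j+ML+D$ if and only if the register program has a successful run of cost at most $D$.
\end{lemma}
\begin{proof}
By Theorem \ref{th:cks} and (\ref{eq:C}), the first condition says that some permutation $\pi$ satisfies $R(\pi)+h(\pi)\le ML+D$.

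\smallskip\emph{From a run to a permutation.}
Let $r$ be the largest record of the run. Follow its walk. At each visit, first process the \emph{leftovers}, that is, the unfinished jobs of earlier steps at the visited node. At the register chosen in a fork, then process its fork job. At $v_t$, process gate $t$ and, in list order, the jump jobs of step $t$ with $s>\sigma$, where $\sigma$ is the sum in item 3.

The skipped jump jobs have total gain $\omega_{v_t}f_t(\sigma)$. By induction, after step $t$ the unfinished jobs of steps $1,\dots,t$ at each node $v$ have total gain $\omega_vd_v$. In particular, all jobs are processed in the end. We check (\ref{eq:def}).

Whenever a job is processed, all earlier-listed gates are finished. So its deficit is at most $P$, which settles the jobs of tolerance $P$.

A leftover is preceded by some later-listed gate. For a fork job of step $t$, this is gate $t$. For a jump job of step $t$, it is gate $t+1$, because step $t+1$ does not visit $v_t$. Hence the deficit of a leftover is at most $P-2P$, which is below every tolerance.

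Gate $t$ and the jump jobs processed right after it have deficit
$$\Lambda\sigma+\sum\nolimits_v\varepsilon_vd_v\le(\sigma+\tfrac12)\Lambda,$$
with the contents as in item 3. This is within the tolerance of a jump job with $s>\sigma$. Since $\sigma\le\theta_t$, it is also within the tolerance of the gate, except possibly for a probe with $\sigma=\theta_t$. In that case the excess is the recorded value, which is at most $r$. So $h(\pi)\le r$, while $R(\pi)$ equals $ML$ plus the toll.

\smallskip\emph{From a permutation to a run.}
Let $R(\pi)+r\le ML+D$, where $r=h(\pi)$. Then $r<\Lambda/2$.

Each gate precedes in $\pi$ all jobs listed after it. Otherwise the first of those jobs in $\pi$ would have deficit at least $2P$, contrary to (\ref{eq:def}). If step $t$ has a fork, then one of its fork jobs precedes gate $t$, since otherwise this gate would have deficit at least $(\varphi_x+\varphi_y)\Lambda\ge(\theta_t+1)\Lambda$. That fork job lies between gates $t-1$ and $t$.

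Thus the route of $\pi$ contains, as a subsequence, the walk defined by some choices in the forks. Every move has length at least $L>D$, so the route has no further moves. It therefore equals this walk, and the toll plus $r$ is at most $D$.

Run the program with these choices. We prove by induction on $t$ that step $t$ does not fail and records no value above $r$, and that the following holds at the end of the visit containing gate $t$: the unfinished jobs of steps $1,\dots,t$ at each node $v$ have total gain at least $\omega_vd_v$.

Take the contents as in item 3 of step $t$. The registers visited in this step are zero. At the other nodes nothing has been processed since the end of the visit containing gate $t-1$. The fork job at the unchosen register, if there is one, is unfinished as well. Hence the deficit of gate $t$ is at least $\Lambda\sigma+\sum_v\varepsilon_vd_v$. By (\ref{eq:def}) and $r<\Lambda/2$, we get $\sigma\le\theta_t$. For a probe with $\sigma=\theta_t$ we also get $\sum_v\varepsilon_vd_v\le r$.

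No job of a later step is processed before the end of the present visit. Indeed, gate $t+1$ and the fork jobs of step $t+1$ follow gate $t$ and lie at other nodes, and all other such jobs follow gate $t+1$. Suppose that jump jobs of step $t$ with $s\le\sigma$ are processed in this visit, and take the first of them in $\pi$. No later-listed job precedes it, so its deficit is at least $\Lambda\sigma\ge\Lambda s>(s-\frac12)\Lambda+r$. This contradicts (\ref{eq:def}). So jobs of total gain at least $\omega_{v_t}f_t(\sigma)$ remain at $v_t$, which completes the induction.\qed
\end{proof}

\subsection{Choosing one of many values}

Two \emph{clock} registers always hold zero. We use steps at the clocks, with $f_t\equiv0$, for tests $\sigma\le\theta$, for probes and for forks. Steps at other registers have $\theta_t=\infty$; they \emph{write} a value or clear the register. Idle clock steps are placed at the start and between any two of these operations, with the clocks chosen so that $v_t\ne v_{t-1}$. The only exception occurs in \textsc{Pay} below. The symbol $\const$ denotes a number that is known when the program is written and is the same in all runs reaching the given point.

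We use the following observation. Suppose that $\sigma=s(w)+e$, where $w$ and $e\in[0,K-1]$ depend on the run and $s$ is a known non-negative function. If $s(w+1)\ge s(w)+K$ for all $w$, then one step can write any non-negative non-decreasing function of $w$ into a zero register: place the jumps at the points $s(w)$. If $s(w+1)\le s(w)-K$ for all $w$, the same holds for non-increasing functions.

\begin{lemma}\label{le:sel}
Suppose that each of $p$ zero registers $v$ is given a monotone (non-decreasing or non-increasing) function $\psi_v$ from $[0,N-1]$ to the non-negative integers. Using six auxiliary registers, a register program can choose an arbitrary $w\in[0,N-1]$ and set $d_v:=\psi_v(w)$ for all these $v$. There are no other outcomes, and the auxiliary registers start and end at zero.

The procedure has $O((p+1)N)$ steps and jumps. Its numbers are $O(KN^2)$, where $K$ is a known strict upper bound on the total content of the non-auxiliary registers throughout.
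\end{lemma}
\begin{proof}
By repeating the last value we may assume that $N=2^q$. Call the auxiliary registers $X,Y,U,V,U',V'$, let $e<K$ be the current total of the other registers, and put $\lambda_i=4^{q-i}K$. After $i$ rounds we shall have
$$d_U=2\lambda_iw,\qquad d_V=\lambda_i(2^i-1-w)$$
for an arbitrary $w\in[0,2^i-1]$, with the other auxiliary registers at zero. This holds for $i=0$.

For the next round, write $\lambda=\lambda_i\ge4K$ and $\mu=2^{i+1}\lambda$. Execute a fork on $X,Y$ with amounts $2\mu,\mu$ and threshold $3\mu-1$. It leaves $d_X=2\mu b$ and $d_Y=\mu(1-b)$ for a bit $b$. Both choices pass the test, since $d_U+d_V+e<2\lambda(2^i-1)+K\le\mu$.

Put $w'=2^ib+w$. Now $\sigma=\const+(\mu b+\lambda w)+e$, and the bracket grows by at least $\lambda$ whenever $w'$ grows by one. So we can write $d_{U'}:=\lambda w'/2=2\lambda_{i+1}w'$. Clear $X$ and $U$. Then
$$\sigma=\const-(\mu b+\lambda w)+\lambda w'/2+e,$$
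and $\sigma-e$ falls by at least $\lambda/2\ge K$ whenever $w'$ grows by one. So we can write $d_{V'}:=\lambda_{i+1}(2^{i+1}-1-w')$. Clear $Y$ and $V$, and exchange the names of $(U,V)$ and $(U',V')$. The round has $O(2^i)$ steps and jumps.

After $q$ rounds we have $\sigma=\const+Kw+e$, and we write the non-decreasing functions $\psi_v$. Clearing $U$ gives $\sigma=\const-Kw+e$, and we write the remaining ones. Finally, we clear $V$.\qed
\end{proof}

\subsection{Running a table program}

{\em Proof of Theorem \ref{th:sim}.}
Put $H'=2TkH$ and $\Gamma=2H'+1$. The simulation uses the variables of the table program and a bounded number of further variables, all with values in $[-H',H']$.

Each cell is a single register, which is zero when the cell is empty. One \emph{extra} register holds values up to $H'$. Outside the forks of \textsc{Pay}, the total content $e$ of the cells and the extra register is therefore less than $\Gamma$. The coefficients $\ell,\varepsilon$ are those of the table program on the cells, and zero elsewhere.

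A variable with value $z$ occupies a \emph{slot} of three pairs of registers. The sums of the pairs are
$$\Gamma(\zeta-z),\qquad\Gamma(\zeta+2z),\qquad\Gamma(\zeta-z)$$
for a known number $\zeta$. The total of a slot does not depend on $z$, so between operations $\sigma=\const+e$. After its first pair is cleared, a slot contributes $\const+\Gamma z$ to $\sigma$. After its second pair is cleared too, it contributes $\const-\Gamma z$.

\medskip\noindent\textbf{Tables.}
Consider a table with $N=O(H')$ rows, numbered by $w\in[0,N-1]$. For any integer function $p$ with $|p(w)|\le2H'$, the functions
$$\Gamma\bigl(4H'(w+1)+p(w)\bigr)\qquad\text{and}\qquad4\Gamma H'(N-1-w)$$
are non-negative and monotone, and their sum is $\Gamma(4H'N+p(w))$. So, by one application of Lemma \ref{le:sel}, we can choose a row and fill free slots with its outputs and with the negatives of its inputs.

It remains to compare each actual input $z$ with the value $x$ in the chosen row. Clear the first pairs of the slots holding $z$ and $-x$. Then $\sigma=\const+\Gamma(z-x)+e$, and the test $\sigma\le\const+\Gamma-1$ is passed exactly when $z\le x$. Clear the second pairs and test $x\le z$ in the same way. Clearing the third pairs frees both slots. Thus a table is simulated exactly, with $O(H')$ steps and jumps.

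\medskip\noindent\textbf{Arithmetic.}
To add a non-negative variable $x$ to a variable $y$, copy $x$ to $x'$. For each $i\in[0,\lfloor\log_2H'\rfloor]$, one table chooses a bit $b$ and subtracts $2^ib$ from $x'$, and another one adds $2^ib$ to $y$. A last table checks that $x'=0$. All these tables have $O(H')$ rows. Every run that does not fail obtains the correct sum, and such a run exists if the sum is in range. Subtraction is done in the same way.

\medskip\noindent\textbf{Measurements.}
Let $S$ be the current total content of the cells. A \emph{measurement} guesses a variable $S'\in[0,H']$ by a table whose rows are in increasing order. The same application of Lemma \ref{le:sel} writes $H'-S'$ into the extra register. Then $\sigma=\const+H'+S-S'$. We test $\sigma\le\const+H'$ and clear the extra register. The test is passed exactly when $S'\ge S$, and it is tight exactly when $S'=S$.

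So a measurement can err in one direction only. We exclude such errors by a checksum, in the spirit of the budget arguments for lossy counter machines \cite{S10}. A variable $\chi$ starts at zero, and every measurement adds its $S'$ to $\chi$.

\medskip\noindent\textbf{Store, Load and Mark.}
For \textsc{Store}$(i,x)$, let $q$ be the number of measurements between this instruction and the moment when cell $i$ is next cleared. This number is known in advance and is at most $2T$. Subtract $x$ from $\chi$ exactly $q$ times. Then apply a table with input $x$ and rows $0,\dots,H$, in which Lemma \ref{le:sel} also writes the row number into cell $i$.

For \textsc{Load}$(i,x)$, measure $S_1'$, clear cell $i$, measure $S_2'$, and set $x:=S_1'-S_2'$. For \textsc{Mark}, make a measurement whose test is a probe.

At the end of the program a table checks that $\chi=0$, and all registers are cleared. In every run reaching this check, the total amount subtracted from $\chi$ is the sum of the true values $S$ over all measurements. Hence
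$$\chi=\sum(S'-S),$$
where the sum is over all measurements and every term is non-negative. In a successful run all measurements are therefore exact. Then every \textsc{Load} returns the content of its cell, and every \textsc{Mark} makes the required record. Conversely, if all measurements are exact, then $|\chi|\le2T\cdot kH=H'$ throughout and the final check is passed.

\medskip\noindent\textbf{Pay.}
For \textsc{Pay}$(i,j,x)$, check by a table that $x\in[0,H]$, and clear the first pair of its slot. Now $\sigma=\sigma_0+\Gamma x+e$ for a known $\sigma_0\ge0$. Put $F=\sigma_0+\Gamma(H+1)$, so that $\sigma<F$.

For $s=1,\dots,H$ do the following. Clear the (empty) cell $i$. Directly after this step, execute a clock step with a fork on cell $j$ and the auxiliary register $Y$. The amounts are $2F$ for $j$ and $F$ for $Y$, and the threshold is $2F+\sigma_0+\Gamma s-1<3F$. Then clear $j$ and $Y$.

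Choosing $j$ in the fork has toll $\ell_{ij}$ and always passes the test, as the sum stays below $2F$. Choosing $Y$ has no toll and passes exactly when $x<s$. So the least possible toll of the $H$ rounds is $\ell_{ij}x$. Afterwards we free the slot of $x$. These forks are the only places where a walk moves directly between two cells, so no other tolls arise.

\medskip\noindent\textbf{The resulting instance.}
The register program has a successful run of cost at most $D$ exactly when the table program has one. Besides the $k$ cells, it uses two clocks, six auxiliary registers, the extra register and a bounded number of slots, since temporary variables are destroyed after use and their slots are reused. Adding idle registers if necessary, we have $k+c_0$ registers for an absolute constant $c_0$.

Each instruction expands into $O(T\log H')$ tables and $O(H)$ further steps. So there are $O(T^2H'\log H')$ steps and jumps in all, and each of them gives $O(1)$ jobs. In Lemma \ref{le:sel} we can take $K=O(H'^3)$, so all numbers in the register program are polynomial in $H'$. Lemma \ref{le:reg} with $L=\max\{D+1,\max\ell_{uv}\}$ now gives the required instance.

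Finally, let $D$ and all coefficients be zero. Then $L=1$, and the network is a complete graph with unit edges. Doubling all data gives the distances between the leaves of a star with unit edges.

For the tree, number the registers from 1 to $g$ and apply Lemma \ref{le:reg} to the same register program with $\ell_{uv}=|u-v|$, $D=Mg$ and $L=2(D+1)$. Every successful run has cost at most this $D$, so the equivalence is preserved. The distances $L+|u-v|$ are realized by a path on $g$ nodes with unit edges, to whose $v$th node the job node $v$ is attached by an edge of length $L/2$. This tree has maximum degree 3.\qed

\end{document}
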